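# A short proof of the abstract convergence theorem for quasi-convex optimization problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yu, Hu, Yang and Choy proved an abstract convergence theorem for feasible sequences that satisfy the basic inequality of subgradient methods, for a continuous quasi-convex problem that has a solution. It treats the constant, diminishing and dynamic stepsize rules. For the diminishing rule, it also gives convergence in distance to the solution set when the objective is coercive and the growth of this distance is controlled by the stepsize. We give a short, self-contained proof of the whole theorem under the same assumptions. The proof considers the indices at which the error term of the basic inequality is at least as large as the descent term. If there are infinitely many, they control the sequence and no summation is needed. If there are finitely many, the sequence is eventually Fejér monotone, and one summation settles all three rules.

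**KEYWORDS**

Quasi-convex programming; subgradient method; basic inequality; abstract convergence theorem; Fejér monotonicity

## 1. Introduction

Quasi-convex objectives arise naturally in economics and management science, for instance as ratios of cost to output, and they are often nonsmooth. Subgradient methods suit such problems because each iteration is cheap. These methods go back to Ermoliev [3], Polyak [11,12] and Shor [13] in the convex case, and their quasi-convex versions were analysed in [5,7], among others. Although the variants differ in how they compute the next iterate, their convergence proofs usually begin with the same one-step estimate.

Yu, Hu, Yang and Choy [15] took this estimate as an axiom. Their setting is the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ continuous and quasi-convex, and $X\subseteq\mathbb R^n$ closed and convex. Write $f_*$ for the optimal value and $X^*$ for the solution set. We assume throughout that $X^*\neq\emptyset$, as is done tacitly in [15]. Given $p>0$, iterates $\{x_k\}\subseteq X$ and stepsizes $v_k\ge0$, the hypotheses are as follows.

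**(H1)** Whenever $x_k\notin X^*$ and $x^*\in X^*$,

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le-\alpha_kv_k(f(x_k)-f_*)^{1/p}+\beta_kv_k^2. \tag{2}$$

**(H2)** The scalars $\alpha_k,\beta_k$ are positive, $\alpha_k\to\alpha>0$ and $\beta_k\to\beta>0$.

The main result of [15], restated as Theorem 3.1 below, describes such sequences under three stepsize rules. Its original proof consists of three separate arguments:

- The bounds on $\liminf f(x_k)$ come from a lemma on limits of weighted averages.
- Convergence in distance comes from trapping the iterates, by induction, in a neighbourhood of $X^*$ built from a sublevel set, and then shrinking that neighbourhood. This is the classical scheme of [13, Theorem 2.2]; see also [9].
- The dynamic rule is handled by a contradiction along a subsequence and a comparison of cluster points.

Hu, Li and Yu [4, Theorem 3.1] extended the assertions on function values to an inexact setting along the same lines. The weighted averages can also be replaced by a well-known contradiction argument with a fixed tolerance (see, e.g., [10, Proposition 3.1]), but this leaves the other two arguments in place.

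The purpose of this paper is to replace all three by one direct argument. We ask only whether the error term in (2) is at least as large as the descent term for infinitely many $k$. If so, the bounds on function values hold at those indices by definition, and every later distance is bounded through the most recent such index. If not, the distance to each solution is eventually nonincreasing, and the diminishing and dynamic rules lead to convergence for the same reason. No averaging lemma, auxiliary tolerance or trapping neighbourhood is required.

The individual devices are not new. The closest precedent is Maingé's method [8, Lemma 3.1], which distinguishes whether a real sequence is eventually decreasing and otherwise looks back to its last increase; see [6] for an application to subgradient methods. Sorting indices by comparing a descent term with an error term occurs in Alber's work on recursive inequalities (see, e.g., [1]). The cluster point argument for Fejér monotone sequences is standard [2,12]. For a subgradient method for quasi-convex equilibrium problems, Yen and Muu [14, Theorem 3.7] obtain a related alternative, according to whether infinitely many iterates are exact solutions. Our contribution is the observation that one index set, read off from (2), yields every assertion of the theorem of [15]. None of the results just cited is used in the proof.

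Section 2 fixes the notation and proves one elementary lemma. Section 3 contains the theorem and its proof, and Section 4 concludes.

## 2. Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}(x,Z):=\inf_{z\in Z}\|x-z\|$. The function $f$ is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. A sequence is *Fejér monotone* with respect to $X^*$ if its distance to each point of $X^*$ is nonincreasing. Since $X$ is closed and $f$ is continuous, $X^*$ is closed.

**Lemma 2.1.** *Let $f$ be coercive and $\{y_k\}\subseteq X$. Then $f(y_k)\to f_*$ if and only if $\operatorname{dist}(y_k,X^*)\to0$.*

**Proof.** Either condition makes $\{y_k\}$ bounded, because the sublevel sets of $f$, and hence $X^*$, are bounded. The functions $f-f_*$ and $\operatorname{dist}(\cdot,X^*)$ are continuous on the closed set $X$ and vanish there exactly on $X^*$. So, for a bounded sequence, each condition is equivalent to all cluster points lying in $X^*$. □

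## 3. Abstract convergence theorem

The following statement is [15, Theorem 3.1].

**Theorem 3.1.** *Let $X^*\ne\emptyset$, and let* (H1) *and* (H2) *hold for $\{x_k\}\subseteq X$.*

(i) *If $v_k=v>0$ for all $k$, then*

$$\liminf_{k\to\infty}f(x_k)\le f_*+\left(\frac{\beta v}{\alpha}\right)^p. \tag{3}$$

(ii) *If $v_k>0$, $v_k\to0$ and $\sum_k v_k=\infty$, then*

$$\liminf_{k\to\infty}f(x_k)=f_*. \tag{4}$$

*If, in addition, $f$ is coercive and*

$$\operatorname{dist}(x_{k+1},X^*)\le\operatorname{dist}(x_k,X^*)+\gamma_kv_k\quad\text{for all }k, \tag{5}$$

*where $\gamma_k\to\gamma>0$, then*

$$\operatorname{dist}(x_k,X^*)\to0\quad\text{and}\quad f(x_k)\to f_*. \tag{6}$$

(iii) *If*

$$v_k=\frac{\alpha_k\lambda_k}{2\beta_k}(f(x_k)-f_*)^{1/p}\quad\text{with }0<\underline\lambda\le\lambda_k\le\overline\lambda<2,$$

*then some $x_k$ belongs to $X^*$, or $\{x_k\}$ converges to a point of $X^*$.*

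**Proof.** Put

$$e_k:=(f(x_k)-f_*)^{1/p},\qquad t_k:=\frac{\beta_kv_k}{\alpha_k},\qquad K:=\{k:e_k\le t_k\}.$$

If $k\notin K$, then $e_k>0$, so (H1) applies and reads

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le-\alpha_kv_k(e_k-t_k)\le0\quad\text{for all }x^*\in X^*. \tag{7}$$

In (i) we have $t_k\to\beta v/\alpha$, and in (ii) we have $t_k\to0$. As $e_k\ge0$, both (3) and (4) therefore say that

$$\liminf_{k\to\infty}e_k\le\lim_{k\to\infty}t_k. \tag{8}$$

In (iii) we have $t_k=\lambda_ke_k/2$.

*Case 1: $K$ is infinite.* In (i) and (ii), (8) is immediate from the definition of $K$. In (iii), any $k\in K$ satisfies $e_k\le\lambda_ke_k/2$, so $e_k=0$ and $x_k\in X^*$.

It remains to prove (6) under the additional assumptions in (ii). Write $d_k:=\operatorname{dist}(x_k,X^*)$. Along $K$ we have $e_k\le t_k\to0$, so $d_k\to0$ along $K$ by Lemma 2.1. For $k>\min K$, let $m=m(k)$ be the largest element of $K$ smaller than $k$. Since $K$ is infinite, $m\to\infty$ as $k\to\infty$. Taking the infimum over $x^*$ in (7) gives $d_{j+1}\le d_j$ for $m<j<k$. Hence, by (5),

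$$d_k\le d_{m+1}\le d_m+\gamma_mv_m\to0,$$

and Lemma 2.1 gives $f(x_k)\to f_*$.

*Case 2: $K$ is finite.* Then (7) holds for all $k$ from some index $N$ on. Hence $\{x_k\}$ is bounded, and summing (7) gives

$$\sum_{k\ge N}\alpha_kv_k(e_k-t_k)<\infty, \tag{9}$$

a series with nonnegative terms. In (i) and (ii) we have $\sum_k\alpha_kv_k=\infty$, so $\liminf(e_k-t_k)=0$, which proves (8). In (iii) the $k$th term of (9) equals $\frac{\alpha_k^2}{4\beta_k}\lambda_k(2-\lambda_k)\,e_k^2$. The coefficient of $e_k^2$ is bounded away from zero, so $e_k\to0$.

Thus $\liminf f(x_k)=f_*$ in both (ii) and (iii). By boundedness and continuity, some subsequence of $\{x_k\}$ converges to a point $\bar x\in X^*$. By (7), $\|x_k-\bar x\|$ is nonincreasing for $k\ge N$, so the whole sequence converges to $\bar x$. This proves (iii) and, since $f$ is continuous, (6). □

**Remark 1.** (i) The proof gives slightly more for the diminishing rule, because Case 2 uses neither coercivity nor (5). If $X^*\neq\emptyset$, (H1) and (H2) hold, $0<v_k\to0$ and $\sum_kv_k=\infty$, then either $\{x_k\}$ converges to a solution of (1), or

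$$f(x_k)-f_*\le\left(\frac{\beta_kv_k}{\alpha_k}\right)^p\quad\text{for infinitely many }k.$$

The alternative in Theorem 3.1(iii) comes from the same dichotomy, specialized to the dynamic rule.

(ii) Condition (5) needs to be assumed only when $x_k\in X^*$. At the other indices, (H1) gives $d_{k+1}^2\le d_k^2+\beta_kv_k^2$. So (5) then holds for all $k$ with $\max\{\gamma_k,\sqrt{\beta_k}\}$ in place of $\gamma_k$.

(iii) The proof uses neither the quasi-convexity of $f$ nor the convexity of $X$. These properties serve to verify (H1) for particular algorithms, as in [15].

## 4. Conclusion

We have proved the abstract convergence theorem of [15] in full, under its original assumptions, by asking whether one explicitly defined set of indices is finite. Apart from the Bolzano–Weierstrass theorem, the argument needs one telescoping sum and one look back to the latest index in that set. Since the statement is unchanged, the applications given in [15] follow from it as before.
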